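\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\D}{\mathsf D}
\newcommand{\bW}{\mathbf W}
\newcommand{\mm}{\mathbf m}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\id}{id}

\title{\Large A Bessel Correction for the Sliced Wasserstein Distance:\\
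Near-optimal Estimation and Asymptotic Detection Power\\
for Concentrated High-dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models can be scored by the Sliced Wasserstein Distance (SWD) between $n$ real and $n$ synthetic embeddings, computed with $L$ random projections. This score has a \emph{finite-sample floor}. We determine what can be measured beneath that floor for data of large effective rank $r$. We assume that inner products and squared norms of standardised samples fluctuate at scale $r^{-1/2}$ in a high moment, and that $n$ is at most polynomial in $r$. No density or independence of coordinates is needed.

Changing two divisors in the usual formula, and averaging over all directions, estimates the normalised SWD between the centred distributions with error $r^{\eps}(nr)^{-1/2}$, for any $\eps>0$. This is minimax optimal up to $r^\eps$, whereas the usual score has a floor of order $(\log\log n/n)^{1/2}$. We also find the limit law of the usual squared score when $n$ grows polynomially, $L\to\infty$, and no covariance eigenvalue dominates. For two samples from one law with covariance $\Sigma$, it is Gaussian with variance $8n^{-2}(\tr\Sigma^2+\frac{\pi^2}{6}(\tr\Sigma)^2/L)$. To leading order, its sampling noise is that of the sample means alone. For $n$ polynomially larger than $\sqrt r$ this gives its exact asymptotic power. The corrected score needs no resampling and, given enough projections, detects mean-preserving changes with almost $\sqrt r$ times fewer samples.
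\end{abstract}

\section{Introduction}\label{sec:intro}
A generative model is usually evaluated by embedding real and synthetic samples with a pre-trained network and comparing the two point clouds. The Fr\'echet distance does this through a Gaussian fit \citep{heusel}, and the Maximum Mean Discrepancy (MMD) through a kernel \citep{binkowski,jayasumana}. To avoid both choices, the APEX metric of \citet{apex} uses the Sliced Wasserstein Distance \citep{rabin}. Its authors bound the number of projections needed to approximate the SWD between two given clouds. The statistical behaviour of the score is studied through experiments, which show three things. Two samples from the same dataset are at a distance well above zero. This floor varies very little between splits. Finally, APEX detects exactly as many degradations as MMD on the same features, for all six datasets and both backbones.

These observations lead to the question that matters to a user of the metric: \emph{with $n$ images and $L$ projections, how small a difference between two distributions can be measured?} A convergence rate for the empirical SWD does not answer it. Such a rate bounds the height of the floor, while detection depends on its fluctuations, which in high dimension are polynomially smaller.

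We answer the question for distributions whose standardised inner products and squared norms fluctuate at scale $r^{-1/2}$ (Definition~\ref{def:spread}), with $n$ at most polynomial in $r$. The ambient dimension is unrestricted. Under these assumptions, the contributions are the following.
\begin{itemize}[leftmargin=*,noitemsep]
\item[--] We introduce a Bessel-type correction of the empirical SWD. Averaged over all directions, it estimates the distance between the centred distributions at rate $r^\eps(nr)^{-1/2}$. Combined with the unbiased estimate of the squared mean difference, it estimates the full distance at rate $n^{-1/2}r^{-1/4}$. The first rate is minimax optimal up to $r^\eps$, and the second up to a constant.
\item[--] We derive the limit law of the uncorrected score, jointly in $n$, $r$ and $L$, when $n$ grows polynomially and no eigenvalue dominates. This gives its floor, its coefficient of variation and, for $n$ polynomially larger than $\sqrt r$, its power. At effective rank $r$, using $L$ projections costs a factor $(1+\pi^2r/(6L))^{1/2}$ in sample size.
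\item[--] We show that the corrected score has a distribution-free Gaussian null limit when $n,L\to\infty$ and $L$ is polynomially smaller than $r^2$. Against mean-preserving alternatives, the resulting test saves a factor of almost $\sqrt r$ in sample size. In the worst case no test saves more.
\end{itemize}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} defines the estimator and bounds its error. Section~\ref{sec:protocol} treats stability and detection, and Section~\ref{sec:discussion} interprets the results. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
Two lines of work are relevant: the statistics of sliced distances, and two-sample testing in high dimension.

Convergence rates and confidence intervals for the SWD are given by \citet{manole} and \citet{nietert}, and limit laws in fixed dimension by \citet{xi}. \citet{tran} and \citet{douzal} obtain minimax rates over moment and Sobolev classes. These results do not describe the fluctuations of the floor in growing dimension, or errors that fall below the floor by a power of the effective rank. Closest in purpose, \citet{msw} remove the null bias of a sliced distance between image distributions by sample splitting, and calibrate their test by random swaps. Our correction uses neither device, and we bound its error under alternatives as well.

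Most projections of high-dimensional data are nearly Gaussian \citep{sudakov,df}. \citet{reeves} quantified this in $W_2$, and \citet{nadjahi} used it to replace the SWD by a closed formula, whose error does not decrease with $n$. We keep the non-Gaussian part of the distance and use Gaussianity only to cancel the floor. From this literature we borrow the computation of second moments through two independent copies.

For one-dimensional Gaussian samples the squared floor has order $\log\log n/n$ \citep{bl,bf}. Its fluctuations are a chi-square series with weights $1/k$ \citep{delbarrio}, which is the source of our constant $\pi^2/6$. The divisor in our correction is the normalising constant of the normality test of \citet{sf}.

In high-dimensional testing, the squared distance between sample means was analysed by \citet{bs} and \citet{cq}. \citet{ramdas} showed that Gaussian-kernel MMD has the same power as this statistic against mean shifts, and \citet{yz} treat higher-order alternatives. Those proofs expand a smooth kernel. The SWD involves sorting and is not a $U$-statistic of fixed order, so a different argument is needed. Ours combines a canonical expansion of bivariate laws in the style of \citet{lancaster} with the standard tensorisation of correlation bounds \citep[see][]{mossel}.

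\section{The Corrected Estimator}\label{sec:method}
Let $\mu$ be a distribution on $\R^d$ with mean $\bar\mu$ and covariance $\Sigma_\mu$. Its total variance is $\sigma_\mu^2=\tr\Sigma_\mu>0$, and its \emph{effective rank} is $r_\mu=\sigma_\mu^4/\tr\Sigma_\mu^2$. For a pair $\mu,\nu$ we write
\[
\Delta=\bar\mu-\bar\nu,\qquad \Omega=\Sigma_\mu+\Sigma_\nu,\qquad \sigma=\max(\sigma_\mu,\sigma_\nu).
\]
The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable or of the length of a random vector.

We normalise the \textbf{Sliced Wasserstein Distance} so that a translation by $\Delta$ has length $|\Delta|$. With $g\sim N(0,I_d)$ and $\pi_g(x)=\ip gx$,
\begin{equation}
S^2=d\,SW_2(\mu,\nu)^2=\E\,W_2(\pi_{g\sharp}\mu,\pi_{g\sharp}\nu)^2=|\Delta|^2+S_c^2 .
\end{equation}
Here $S_c$ is the same distance between the centred versions of $\mu$ and $\nu$. It contains everything that the SWD measures beyond the means.

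The \textbf{usual score} is computed by sorting. For $x\in\R^n$, let $x^\uparrow$ be its increasing rearrangement, $\bar x$ its mean, and $\hat x=x^\uparrow-\bar x\mathbf 1$. The squared distance between two samples on the line is
\begin{equation}
\T(x,y)=\frac{|x^\uparrow-y^\uparrow|^2}{n}=(\bar x-\bar y)^2+\frac{|\hat x|^2+|\hat y|^2}{n}-\frac{2\ip{\hat x}{\hat y}}{n}.
\end{equation}

The \textbf{corrected score} drops the means and changes the two divisors. Let $W\sim N(0,I_n)$ with $n\ge2$, and let $\mm=\E W^\uparrow$ be the vector of expected Gaussian order statistics. Put
\begin{equation}
M_n=|\mm|^2,\qquad V_n=n-M_n,\qquad
\D(x,y)=\frac{|\hat x|^2+|\hat y|^2}{n-1}-\frac{2\ip{\hat x}{\hat y}}{M_n}.
\end{equation}
The number $V_n=\sum_i\Var W_i^\uparrow$ has order $\log\log n$ \citep{bl}.

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent. For $\theta\in\R^d$, write $\T(\theta)$ and $\D(\theta)$ for the two statistics evaluated at $x=(\ip\theta{X_i})_i$ and $y=(\ip\theta{Y_i})_i$. Let $\T_L$ and $\D_L$ be their averages over $L$ independent uniform directions on the sphere of radius $\sqrt d$, drawn independently of the data. The value $L=\infty$ denotes the exact spherical average. Thus $\T_L$ is $d$ times the squared APEX score, and $\D_L$ costs the same to compute.

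\subsection{Analysis of the estimation error}
\begin{definition}[Spread distribution]\label{def:spread}
Let $r\ge2$. A distribution $\mu$ is \emph{$r$-spread}, with constants $q\ge2$ and $\kappa$, if two independent samples $X,X'$, standardised by $x\mapsto(x-\bar\mu)/\sigma_\mu$, satisfy
\[
\|\ip X{X'}\|_q+\big\||X|^2-1\big\|_q\le\kappa\,r^{-1/2}.
\]
\end{definition}
Since $\|\ip X{X'}\|_2=r_\mu^{-1/2}$, the natural choice is $r=r_\mu$. Examples are given in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every $B\ge1$ there is $q=q(B)$ with the following property. Let $\mu$ and $\nu$ be $r$-spread with constants $q,\kappa$, and let $2\le n\le r^B$, $1\le L\le\infty$ and $\eps>0$. Then $|\E\D_L-S_c^2|\le Cr^\eps\sigma^2/(nr)$, and
\begin{equation}\label{eq:main}
\|\D_L-S_c^2\|_2\le Cr^\eps\Big(\frac{\sigma^2}{nr}+\frac{\sigma S_c}{\sqrt{nr}}\Big)+\frac{C}{\sqrt L}\Big(S_c^2+\frac{\sigma^2}{n}\Big),
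\end{equation}
where $C$ depends only on $B,\kappa,\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its main step shows that two independent projections of one sample are, in effect, no more correlated than two Gaussian samples with correlation $r^{-1/2}$. A Hermite component of degree $k\le4$ therefore enters the variance with weight about $r^{-k/2}$. The divisors in $\D$ cancel all components of degree at most three, which leaves the weight $r^{-2}$.

From now on $B$ and $\kappa$ are fixed and $q=q(B)$. Let $\widehat\Omega$ be the sum of the two unbiased sample covariance matrices. Then $\mathsf U=|\bar X-\bar Y|^2-\tr\widehat\Omega/n$ is the unbiased estimate of $|\Delta|^2$ used by \citet{bs}.

\begin{corollary}\label{cor:minimax}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}
\E\big|(\D_\infty)_+^{1/2}-S_c\big|\le\frac{Cr^\eps\sigma}{\sqrt{nr}},\qquad
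\E\big|(\D_\infty+\mathsf U)_+^{1/2}-S\big|\le\frac{C\sigma}{n^{1/2}r^{1/4}}.
\end{equation}
Conversely, let $r$ be an integer and let $\kappa$ be large enough in terms of $q$. Over $r$-spread pairs on $\R^r$ with $\sigma=1$, every estimator of $S_c$ has worst-case expected error at least $c(nr)^{-1/2}$, and every estimator of $S$ at least $cn^{-1/2}r^{-1/4}$. Here $c>0$ is universal.
\end{corollary}

\section{Stability and Detection}\label{sec:protocol}
We now consider sequences of problems with $r\to\infty$. The dimension, the distributions, $n$ and $L$ may all vary along the sequence.

\subsection{Finite-sample Bias and Fluctuations}
\begin{theorem}\label{thm:clt}
Let $\mu,\nu$ be $r$-spread, with $r\to\infty$, $r^{1/B}\le n\le r^B$ and $L\to\infty$, where $L=\infty$ is allowed. Assume that $r_\mu,r_\nu=O(r)$, and that both covariance matrices satisfy $\|\Sigma\|_{\rm op}=o(\|\Sigma\|_{\rm F})$. Put
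\begin{equation}
\varsigma^2=2\tr\Omega^2+\frac{\pi^2}{3}\,\frac{(\tr\Omega)^2}{L}.
\end{equation}
If $nS^2=O(\varsigma)$, then
\begin{equation}
\frac{n(\T_L-S^2)-V_n\tr\Omega}{\varsigma}\longrightarrow N(0,1)
\end{equation}
in distribution, with convergence of the first two moments. If $nS^2/\varsigma\to\infty$, then $(n\T_L-V_n\tr\Omega)/(nS^2)\to1$ in probability.
\end{theorem}

The first term of $\varsigma^2$ comes entirely from $|\bar X-\bar Y|^2$. The second comes from the choice of directions.

\subsection{Degradation Sensitivity}
The next definition is an idealised form of the protocol of \citet{apex}, with independent samples and an exact null quantile.

\begin{definition}[Detection]
Fix $\alpha\in(0,1)$. A statistic \emph{detects} $\nu$ if it exceeds the $(1-\alpha)$-quantile of its own law under $\nu=\mu$.
\end{definition}

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Under $\nu=\mu$, the value of $\varsigma$ is
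\[
\varsigma_0=\sigma_\mu^2\Big(\frac8{r_\mu}+\frac{4\pi^2}{3L}\Big)^{1/2}.
\]

\begin{corollary}\label{cor:power}
Assume the setting of Theorem~\ref{thm:clt}. For (b) and (c), assume also that $n\ge r^{1/2+1/B}$.
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item If $\nu=\mu$, the coefficient of variation of $\sqrt{\T_L}$ is $(1+o(1))\,V_n^{-1}\big(\frac1{2r_\mu}+\frac{\pi^2}{12L}\big)^{1/2}$.
\item The score $\T_L$ detects $\nu$ with probability $\Phi(nS^2/\varsigma_0-z_\alpha)+o(1)$.
\item If $L/r\to\infty$ and $nS_c^2=o(\varsigma_0)$, then $\T_L$ and $|\bar X-\bar Y|^2$ reach the same decision with probability tending to one.
\end{enumerate}
\end{corollary}

The corrected score needs no calibration on real data and no additional condition on the spectrum.

\begin{theorem}\label{thm:pivot}
Let $\mu,\nu$ be $r$-spread, with $r,n,L\to\infty$, $n\le r^B$ and $L\le r^{2-1/B}$. Put $c_0=(\pi^2/3-2)^{1/2}$. Then, for every $\alpha\in(0,1)$,
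\begin{equation}
\Pp\Big(\frac{n\sqrt L\,\D_L}{c_0\tr\widehat\Omega}>z_\alpha\Big)=\Phi\Big(\frac{n\sqrt L\,S_c^2}{c_0\tr\Omega}-z_\alpha\Big)+o(1).
\end{equation}
In particular, the statistic on the left is asymptotically standard normal whenever $\nu$ is a translate of $\mu$.
\end{theorem}

\section{Results and Discussion}\label{sec:discussion}
\paragraph{The floor.} In the setting of Theorem~\ref{thm:clt}, the null mean of $\T_L$ is $2V_n\sigma_\mu^2/n$, up to an error smaller than its fluctuations. It depends on the dataset only through the total variance. The coefficient of variation is small because a nearly deterministic bias sits in its denominator, so a small value does not indicate a more sensitive metric. At $n=1000$ and $L=512$, the values $0.02$--$0.07$ reported by \citet{apex} would correspond to effective ranks of order $10$ to $100$. We have not measured those ranks.

\paragraph{The number of projections.} By Corollary~\ref{cor:power}(b), power depends on $n$ and $L$ only through $n(1+\pi^2r_\mu/(6L))^{-1/2}$. For detection with the usual score, the intrinsic dimension that sets the projection budget is therefore the effective rank. Projections beyond a multiple of $r_\mu$ add little.

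\paragraph{Comparison with MMD.} With many projections, and when a degradation acts mainly on the mean embedding, Corollary~\ref{cor:power}(c) reduces the usual score to a test of means. Under their own model, \citet{ramdas} found that Gaussian-kernel MMD also has the power of that test. This offers an explanation for the identical detection rates of APEX and MMD.

\paragraph{Changes that preserve the mean.} Suppose that $\Delta=0$ and $\sigma=1$. In the setting of Corollary~\ref{cor:power}(b), the usual score has trivial power when $nS^2=o(r^{-1/2})$, however large $L$ is. The noise of the sample means hides the signal. With $L=\lfloor r^{2-1/B}\rfloor$, the corrected test has power tending to one once $nS^2\gg r^{-1+1/(2B)}$. Appendix~\ref{app:minimax} gives pairs for which every test has trivial power when $nS^2=o(r^{-1})$.

\paragraph{Limitations.} Definition~\ref{def:spread} excludes data dominated by a few clusters, and data whose centred norms vary widely. The order $q$ and the constants are large and have not been optimised. We do not know whether the factor $r^\eps$ can be removed. The two samples must be independent and of equal size, so the comparison of images with their own degraded copies is not covered. We report no experiments.

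\section{Conclusions}
For spread data and polynomially bounded sample sizes, the floor of the empirical SWD is essentially that of sorted Gaussian samples. Changing two divisors removes it and gives an estimator that is minimax optimal up to $r^\eps$. Under the growth and spectral conditions above, the same analysis gives the asymptotic power of both scores as a function of the numbers of images and projections. Extending it to clustered embeddings and to paired samples remains open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first comment on the assumption and fix conventions.

\begin{remark}[Examples]
The uniform law on a sphere in $\R^d$ is $d$-spread. Next, let $\xi$ have independent coordinates with mean $0$, variance $1$ and bounded moments of order $2q$. Then the law $\mu$ of $\bar\mu+\Sigma^{1/2}\xi$ is $r_\mu$-spread, whatever the spectrum of $\Sigma$. This follows from the bound $\|\xi^\top H\xi-\tr H\|_q\le C\|H\|_{\rm F}$ of \citet{whittle}, applied to $\xi$ and to a pair of independent copies. Discrete laws are included. For any $r$-spread law, $d\ge r_\mu\ge r/\kappa^2$.
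\end{remark}

\begin{remark}[Gaussian directions]\label{rem:dir}
Write $g=(|g|/\sqrt d)\,\theta$, with $\theta$ uniform on the sphere of radius $\sqrt d$ and independent of $|g|$. Then $\D(g)=(|g|^2/d)\D(\theta)$. Hence $\D(\theta)$ is the conditional expectation of $\D(g)$ given $\theta$ and the data, and $\D_\infty=\E_g\D(g)$. Moreover $\|\D(g)-\D(\theta)\|_2=\sqrt{2/d}\,\|\D(\theta)\|_2$. The same holds for $\T$.
\end{remark}

\begin{remark}[Conventions]
By scaling we take $\sigma=1$. We may assume that $\eps$ is small and $r$ is large, since for bounded $r$ the theorem only asserts $\|\D_L\|_2=O(1)$. We write $\Ot(x)$ for a quantity bounded by $Cr^{C'\eps}x$, where $C'$ does not depend on $\eps$. Powers of $\log r$ are absorbed, and $\eps$ is rescaled at the end. We write $O(r^{-\infty})$ for a quantity smaller than every power of $r$.

Let $\gamma$ be the standard normal law, $\varphi$ its density and $h_j$ the orthonormal Hermite polynomials. The component of total Hermite degree $k$ of a function $F$ is $F^{(k)}$. We use two standard facts. For Gaussian polynomials of bounded degree, all $L^p$ norms with $1\le p<\infty$ are equivalent, with dimension-free constants \citep[Ch.~5]{janson}. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$ and bounded centred moments. Finally, $\Pi$ is the projection $x\mapsto x-\bar x\mathbf 1$, and scalar functions act on vectors coordinatewise. The maps $x\mapsto x^\uparrow$ and $x\mapsto\hat x$ are $1$-Lipschitz.
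\end{remark}

With $\beta=(V_n-1)/(n-1)$, the definitions give
\begin{equation}\label{eq:ident}
M_n\D=|\hat x-\hat y|^2-\beta(|\hat x|^2+|\hat y|^2),\qquad
n\T=n(\bar x-\bar y)^2+M_n\D+\beta(|\hat x|^2+|\hat y|^2).
\end{equation}
The proof has five steps: (i) we study both statistics on Gaussian samples; (ii) we approximate the law of two projections by an explicit model; (iii) we prove a decorrelation inequality in the model; (iv) we bound the bias and variance for $L=\infty$; (v) we add the Monte Carlo error.

\paragraph{Step (i)} Let $\bW=(W,W')\sim N(0,I_{2n})$, and define
\[
F_0=|W^\uparrow-W'^\uparrow|^2,\qquad G_0=M_n\D(W,W'),\qquad G_1(W)=|\hat W-\mm|^2-\beta|\hat W|^2 .
\]
Call a function of $\bW$ \emph{invariant} if it is unchanged by permuting either sample and by adding a constant to either sample.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
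\item We have $1\le V_n\le C\log n$, $M_n\ge n/C$, $\E F_0=2V_n$ and $\E G_0=0$. Also $\|F_0\|_2$, $\|G_1\|_2$ and $\|\hat W-\mm\|_4^2$ are at most $CV_n$.
\item As $n\to\infty$, $\Var F_0\to4\pi^2/3$ and $\Var G_0\to4\pi^2/3-8$. The families $(F_0-2V_n)^2$ and $G_0^2$, indexed by $n\ge2$, are uniformly integrable.
\item An invariant $F\in L^2$ has $F^{(1)}=0$. Moreover $G_0^{(k)}=0$ for $k\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W_i=\psi(E_i)$, with $E_i$ standard logistic and $\psi$ increasing. The Mills ratio bound gives $\psi'(x)\le C(1+|x|)^{-1/2}$. For $i\le(n+1)/2$ put
\[
x_i=\log\frac{i}{n+1-i},\qquad y_i=1+|x_i|\asymp\log(en/i).
\]
The variable $E_i^\uparrow$ is distributed as the logarithm of the ratio of independent Gamma variables with shapes $i$ and $n+1-i$. Hence $\|E_i^\uparrow-x_i\|_p\le C_pi^{-1/2}$. Since $\psi'(x)\le Cy_i^{-1/2}(1+|x-x_i|)^{1/2}$, we get
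\begin{equation}\label{eq:order}
\|W_i^\uparrow-W_i'^\uparrow\|_p\le C_p(iy_i)^{-1/2},\qquad\|\psi'(E_i^\uparrow)\|_p\le C_py_i^{-1/2}.
\end{equation}
The upper half of the indices is symmetric.

(a) Summing \eqref{eq:order} gives $2V_n=\E F_0\le C\log n$. As $M_n=n-V_n$ is positive, $M_n\ge n/C$. Next, $\E\hat W=\mm$ and $\E|\hat W|^2=n-1$, so $\E|\hat W-\mm|^2=V_n-1$. This gives $V_n\ge1$ and, by \eqref{eq:ident}, $\E G_0=0$. The moment bounds follow from Gaussian concentration.

(b) Fix $a\in(0,1/4)$. Split the sum $F_0=F_{\rm tail}+F_{\rm bulk}$, where the tail consists of the indices with $\min(i,n+1-i)\le an$. The logistic law is log-concave, so its products satisfy a Poincar\'e inequality with a dimension-free constant. By \eqref{eq:order},
\[
\Var F_{\rm tail}\le C\sum_{i\le an}\E\big[(W_i^\uparrow-W_i'^\uparrow)^2\psi'(E_i^\uparrow)^2\big]\le C\sum_{i\le an}\frac1{iy_i^2}\le\frac{C}{\log(1/a)} .
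\]
Also $\|F_{\rm bulk}\|_4\le C_a$. Since $a$ is arbitrary, $(F_0-2V_n)^2$ is uniformly integrable.

The central limit theorem for the quantile process \citep[Ch.~21]{vdv} shows that $F_{\rm bulk}$ converges in law to $2\int_{I_a}\mathcal G^2\,d\gamma$. Here $I_a=\Phi^{-1}([a,1-a])$, and $\mathcal G$ is the centred Gaussian process with covariance
\[
k(s,t)=\frac{\Phi(s\wedge t)-\Phi(s)\Phi(t)}{\varphi(s)\varphi(t)}=\sum_{j\ge1}\frac{h_{j-1}(s)h_{j-1}(t)}{j}.
\]
The series is Parseval's identity, since $\int_{-\infty}^th_j\,d\gamma=-\varphi(t)h_{j-1}(t)/\sqrt j$. Thus $\Var F_{\rm bulk}\to8\iint_{I_a^2}k^2\,d\gamma\,d\gamma$, which tends to $8\sum j^{-2}=4\pi^2/3$ as $a\to0$.

Now $F_0$ is the sum of the independent variables $n(\bar W-\bar W')^2\sim2\chi_1^2$ and $|\hat W-\hat W'|^2$. The latter differs from $G_0$ by a variable of variance $4\beta^2(n-1)\to0$. This proves the claims on $G_0$.

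(c) An invariant $F$ is a function of $(\Pi W,\Pi W')$, which is independent of $(\bar W,\bar W')$. Thus $\E[FW_i]=\E[F\bar W]=0$, and likewise for $W'$.

The function $G_0$ is invariant and even, and has mean zero. It remains to show that the matrix $H=\E[G_0(\bW\bW^\top-I)]$ vanishes. By the same independence, $H$ annihilates $(\mathbf 1,0)$ and $(0,\mathbf 1)$. It is unchanged by permuting either sample or exchanging the samples. Hence $H$ is a multiple of $\operatorname{diag}(\Pi,\Pi)$. As $G_0$ is homogeneous of degree two, Gaussian integration by parts gives $\tr H=\E\ip\bW{\nabla G_0}=2\E G_0=0$.
\end{proof}

\paragraph{Step (ii)} Put $A=\lceil2B+2\rceil$, $K=160A$ and $q=K+1$. Then $r^{-A}\le(nr)^{-2}$. The following construction is made for each of the two distributions, and superscripts $\mu,\nu$ are added when needed. Let $X$ be a standardised sample, and let $g,g^*$ be independent standard Gaussian vectors. Define
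\[
a_{jk}(g,g^*)=\E_X\big[h_j(\ip gX)h_k(\ip{g^*}X)\big],\qquad a_j(g)=a_{j0}(g,g^*).
\]
Note that $a_0=1$ and $a_1=0$. We have $e^{uz-u^2/2}=\sum_ju^jh_j(z)/\sqrt{j!}$ and, for complex $u,v$,
\begin{equation}\label{eq:gen}
\E_g\big[e^{u\ip gx-u^2/2}e^{v\ip gy-v^2/2}\big]=\exp\Big(uv\ip xy+\tfrac{u^2}2(|x|^2-1)+\tfrac{v^2}2(|y|^2-1)\Big).
\end{equation}
Put $\zeta(x,y)=|\ip xy|+\frac12\big||x|^2-1\big|+\frac12\big||y|^2-1\big|$. The coefficients of total degree $2j$ in \eqref{eq:gen} have absolute sum at most $\zeta^j/j!$. Hence $|\E_gh_j(\ip gx)h_j(\ip gy)|\le\zeta^j$, and
\begin{equation}\label{eq:coef}
\E a_{jk}^2\le\E\zeta(X,X')^{j+k}\le Cr^{-(j+k)/2}\qquad(j+k\le K).
\end{equation}
Setting $v=0$ shows that $\E a_j$ vanishes for odd $j$, and is a multiple of $\E(|X|^2-1)^{j/2}$ for even $j$. Since $\E|X|^2=1$,
\begin{equation}\label{eq:coefmean}
\E a_j=O(r^{-1})\qquad(1\le j\le K).
\end{equation}

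Call $g$ \emph{good} if $|a_j(g)|\le r^{\eps-j/4}$ for all $j\le K$ and both distributions. Call the pair $(g,g^*)$ good if $|a_{jk}|\le r^{\eps-(j+k)/4}$ for all $j+k\le K$ and both distributions. Both members of a good pair are good. By \eqref{eq:coef} and the equivalence of moments, a pair is good with probability $1-O(r^{-\infty})$.

Let $\ell=\log r$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $[-\ell-1,\ell+1]$, with derivatives bounded independently of $r$. Put $H_0=1$ and $H_j=-(\chi\varphi h_{j-1})'/(\sqrt j\,\varphi)$. For $1\le j\le K$ we have $H_j=h_j$ on $[-\ell,\ell]$ and $\int H_j\,d\gamma=0$, and both $H_j$ and $H_j'$ are uniformly $\Ot(1)$. For good $g$ define
\[
u_g=\sum_{j=2}^Ka_j(g)H_j,\qquad b_g=\chi\sum_{j=2}^K\frac{a_j(g)}{\sqrt j}h_{j-1},
\]
and set $u_g=b_g=0$ otherwise. Since $u_g=\Ot(r^{-1/2})$, the function $\varphi(1+u_g)$ is a probability density. Its distribution function is $\Phi-\varphi b_g$. Let $\tau_g$ be the increasing map that transports $\gamma$ to it.

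For a good pair, let $\tilde Z\in\R^2$ have the conditional density
\begin{equation}\label{eq:model}
\varphi(z)\varphi(z^*)\sum_{j+k\le K}a_{jk}H_j(z)H_k(z^*).
\end{equation}
The sum is $1+\Ot(r^{-1/2})$, and the marginals are $\varphi(1+u_g)$ and $\varphi(1+u_{g^*})$. For the other pairs, use the product of these two marginals.

\begin{lemma}\label{lem:model}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Given $(g,g^*)$, the vector $Z=(\ip gX,\ip{g^*}X)$ can be coupled with $\tilde Z$ so that, unconditionally, $\|Z-\tilde Z\|_4\le Cr^{-A}$.
\item Uniformly in $g$, $\Lip(\tau_g-\id)=\Ot(r^{-1/2})$ and $\int\tau_g\,d\gamma=O(r^{-\infty})$. There is a number $s_g=1+\Ot(r^{-1/2})$ such that $\tau_g-s_g\id$ and its derivative are $\Ot(r^{-3/4})$ on $[-\ell,\ell]$. Moreover $\Lip(\E_g\tau_g-\id)=\Ot(r^{-1})$.
\item Put $\omega(g)^2=\Var_\gamma(\sigma_\mu\tau_g^\mu-\sigma_\nu\tau_g^\nu)$. Then $\|\omega\|_2=S_c+O(r^{-A})$ and $\|\omega\|_4\le C(S_c+r^{-A})$. Also $|\sigma_\mu-\sigma_\nu|\le S_c$.
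\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t\ge0$ let
\[
\varrho_t(z)=e^{itz}-e^{-t^2/2}\sum_{j\le K}\frac{(it)^j}{\sqrt{j!}}h_j(z).
\]
The quantity $\E_g\,\varrho_t(\ip gx)\overline{\varrho_t(\ip gy)}$ is $e^{-t^2}$ times the part of the series \eqref{eq:gen} of degree greater than $K$ in each of $u$ and $v$, evaluated at $u=it$, $v=-it$. If $\zeta\le1$, its modulus is at most $e^{-t^2}\sum_{j>K}(t^2\zeta)^j/j!\le\zeta^{K+1}$. If $\zeta>1$, it is at most $C\zeta^{K+1}$ by Cauchy--Schwarz, because $\E|\varrho_t(\ip gx)|^2\le C(1+|x|^2)^K$. Therefore
\begin{equation}\label{eq:char}
\sup_t\,\E_g\big|\E_X\varrho_t(\ip gX)\big|^2\le C\,\E\zeta(X,X')^{K+1}\le Cr^{-K/2}.
\end{equation}

On good pairs, replacing every $H_j$ by $h_j$ changes \eqref{eq:model} by $O(r^{-\infty})$ in $L^1$. After this replacement, compare the conditional Fourier transforms of $Z$ and of the model at $s=(s_1,s_2)\ne0$. By the generating function of the $h_j$, their difference is $\E_X\varrho_{|s|}(\ip{g_s}X)$, where $g_s=(s_1g+s_2g^*)/|s|$ is standard Gaussian. By \eqref{eq:char}, the characteristic functions of $Z$ and $\tilde Z$ thus differ by at most $Cr^{-K/4}$ in expectation, uniformly in $s$.

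Convolve both laws with $N(0,h^2I_2)$, where $h=r^{-K/20}$. By Fourier inversion, the expected uniform distance between the two densities is at most $Ch^{-2}r^{-K/4}$. Their expected mass outside the disc of radius $1/h$ is at most $Ch^2$. The expected total variation distance is therefore at most $C(h^{-4}r^{-K/4}+h^2)\le Ch$. Gluing a maximal coupling to the two convolutions gives $\E\min(1,|Z-\tilde Z|)\le Ch$. Both vectors have bounded eighth moments, so Cauchy--Schwarz gives $\E|Z-\tilde Z|^4\le Ch^{1/2}=Cr^{-4A}$.

(b) We drop the index $g$. The map $\tau$ is the identity outside $[-\ell-1,\ell+1]$. Inside, the equation $\Phi(\tau)-\varphi(\tau)b(\tau)=\Phi(w)$, with $\tau=\tau(w)$, reads
\[
\int_w^{\tau}\frac{\varphi(v)}{\varphi(\tau)}\,dv=b(\tau).
\]
The integrand lies between $e^{-(\ell+1)|v-\tau|}$ and $e^{(\ell+1)|v-\tau|}$, and $b,b',b''$ are $\Ot(r^{-1/2})$. This gives first $\tau-w=\Ot(r^{-1/2})$, and then $\tau(w)=w+b(w)+\Ot(r^{-1})$. Since $u(w)=wb(w)-b'(w)$,
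\[
\tau'(w)=\frac{\varphi(w)}{\varphi(\tau)(1+u(\tau))}=1+wb(w)-u(w)+\Ot(r^{-1})=1+b'(w)+\Ot(r^{-1}).
\]
The bound on $\Lip(\tau-\id)$ follows, and \eqref{eq:coefmean} gives the bound on $\Lip(\E_g\tau_g-\id)$. Take $s_g=1+a_2/\sqrt2$ for good $g$, and $s_g=1$ otherwise. The terms of $b$ with $j\ge3$ are $\Ot(r^{-3/4})$, as are their derivatives. Finally $\int zH_j(z)\,d\gamma=O(r^{-\infty})$ for $j\ge2$, which bounds $\int\tau\,d\gamma$.

(c) Let $Q^\mu(g,w)$ be the quantile at level $\Phi(w)$ of $\ip gX$ given $g$. It is a unit vector in $L^2(g,w)$ and has mean zero in $w$. Hence
\begin{equation}\label{eq:polar}
S_c^2=\|\sigma_\mu Q^\mu-\sigma_\nu Q^\nu\|_2^2=(\sigma_\mu-\sigma_\nu)^2+\sigma_\mu\sigma_\nu\|Q^\mu-Q^\nu\|_2^2 .
\end{equation}
The monotone coupling is optimal, so (a) gives $\|Q^\mu-\tau^\mu\|_2\le Cr^{-A}$, and likewise for $\nu$. This proves everything except the $L^4$ bound.

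Put $\omega_0(g)=\|\tau_g^\mu-\tau_g^\nu\|_{L^2(\gamma)}$. Equating the two distribution functions at $\tau^\mu(w)$ and $\tau^\nu(w)$ gives
\[
\int_{\tau^\nu(w)}^{\tau^\mu(w)}\varphi\,(1+u^\nu)=\big(\varphi\,(b^\mu-b^\nu)\big)(\tau^\mu(w)).
\]
The integrand is $(1+o(1))\varphi(\tau^\mu(w))$, and the image of $\gamma$ under $\tau^\mu$ has density $(1+o(1))\varphi$. Both estimates are uniform. So $\omega_0^2=(1+o(1))\|b^\mu-b^\nu\|_{L^2(\gamma)}^2$. This last squared norm equals $P(g)\mathbf 1_{\{g\text{ good}\}}$, for a nonnegative polynomial $P$ of degree at most $2K$. Since $\|P\|_2\le C\,\E P$, the directions that are not good contribute $o(\E P)$ to $\E P$. Hence $\|\omega_0\|_4\le C\|\omega_0\|_2$. Now combine \eqref{eq:polar} with $\omega\le2|\sigma_\mu-\sigma_\nu|+\min(\sigma_\mu,\sigma_\nu)\,\omega_0$.
\end{proof}

\paragraph{Step (iii)} Given $(g,g^*)$, apply the coupling independently to the $2n$ standardised data points. Transform the first coordinate of each model point by $\tau_g^{-1}$ and the second by $\tau_{g^*}^{-1}$, using the maps of the relevant distribution. This gives two vectors $\bW,\bW^*\in\R^{2n}$. Each is exactly $N(0,I_{2n})$ given $(g,g^*)$. Define the seminorm
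\[
\mathcal N(F)^2=\sum_{k\ge1}r^{-\min(k,4)/2}\,\|F^{(k)}\|_2^2 .
\]

\begin{lemma}\label{lem:decor}
For all $F,F^*\in L^2(\gamma^{\otimes2n})$ and all $(g,g^*)$,
\[
\big|\Cov\big(F(\bW),F^*(\bW^*)\mid g,g^*\big)\big|\le\Ot(1)\,\mathcal N(F)\,\mathcal N(F^*).
\]
\end{lemma}

\begin{proof}
The covariance is zero unless the pair is good. For a good pair, \eqref{eq:model} shows that each $(\bW_i,\bW_i^*)$ has density $1+\sum_{j,k=1}^Kc_{jk}\,J_j\otimes J_k^*$ with respect to $\gamma\otimes\gamma$, where
\[
c_{jk}=a_{jk}\mathbf 1_{\{j+k\le K\}}-a_j(g)a_k(g^*)=\Ot(r^{-(j+k)/4}),\qquad J_j=\frac{H_j}{1+u_g}\circ\tau_g .
\]
The functions $J_k^*$ are defined in the same way from $g^*$. All of them lie in the space $L_0^2(\gamma)$ of mean-zero functions.

Let $\mathcal R$ be the operator on $L_0^2(\gamma)$ with $\mathcal Rh_k=r^{-\min(k,4)/4}h_k$, so that $\|\mathcal R^{-1}\|=r$. We claim that
\begin{equation}\label{eq:J}
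\|\mathcal R^{-1}J_j\|_{L^2(\gamma)}=\Ot(r^{j/4}).
\end{equation}
For $j\ge4$ this holds because $J_j=\Ot(1)$. For $j\le3$ we expand $J_j$ on $|w|\le\ell-1$ by Lemma~\ref{lem:model}(b). The complement contributes $O(r^{-\infty})$ in $L^2(\gamma)$. For $j=2,3$ we get $J_j=h_j+\Ot(r^{-1/2})$, so the norm in \eqref{eq:J} is $\Ot(r^{j/4}+r^{1/2})$. For $j=1$ we get
\[
J_1(w)=w+a_2\big(w/\sqrt2-wh_2(w)\big)+\Ot(r^{-3/4}).
\]
The bracket is a fixed combination of $h_1$ and $h_3$. So the norm is $\Ot(r^{1/4}+r^{-1/2}r^{3/4}+r\cdot r^{-3/4})$. This proves \eqref{eq:J}.

It follows that the correlation operator $\mathcal K_i=\sum c_{jk}J_j\otimes J_k^*$ of the $i$-th coordinate factors as $\mathcal R\widehat{\mathcal K}_i\mathcal R$. Here $\|\widehat{\mathcal K}_i\|\le\Lambda$, for a deterministic $\Lambda=\Ot(1)$ with $1\le\Lambda\le\sqrt r$. Let $F_I$ collect the Hermite terms of $F$ whose multi-index has support $I$. The coordinate pairs are independent, so the covariance is
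\[
\sum_{I\ne\emptyset}\Big\langle F_I,\Big(\bigotimes_{i\in I}\mathcal K_i\Big)F_I^*\Big\rangle,\qquad\text{of modulus at most}\qquad\sum_{I\ne\emptyset}\Lambda^{|I|}\,\|\mathcal R^{\otimes I}F_I\|_2\,\|\mathcal R^{\otimes I}F_I^*\|_2 .
\]
In $\sum_I\Lambda^{|I|}\|\mathcal R^{\otimes I}F_I\|_2^2$, a multi-index $(k_i)$ of total degree $k$ has weight
\[
\prod_{i:\,k_i\ge1}\Lambda r^{-\min(k_i,4)/2}\le(\Lambda r^{-1/2})^{\sum_i\min(k_i,4)}\le\Lambda^4r^{-\min(k,4)/2}.
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\paragraph{Step (iv)} Write $\bW=(W,W')$. Let $\tilde\D(g)=\D(x,y)$ for the model samples $x=\sigma_\mu\tau_g^\mu(W)$ and $y=\sigma_\nu\tau_g^\nu(W')$, and define $\tilde\D(g^*)$ likewise from $\bW^*$. The statistic $\D$ ignores the two means, and $|\D(v)-\D(v')|\le Cn^{-1}|v-v'|(|v|+|v'|)$ on $\R^{2n}$. Lemma~\ref{lem:model}(a) therefore gives
\begin{equation}\label{eq:transfer}
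\|\D(g)-\tilde\D(g)\|_2\le Cr^{-A}.
\end{equation}
By Remark~\ref{rem:dir}, $\E(\D_\infty-S_c^2)^2=\E[(\D(g)-S_c^2)(\D(g^*)-S_c^2)]$. The conditional mean of $\tilde\D(g)$ depends on $g$ alone. Hence
\begin{equation}\label{eq:mse}
\E(\D_\infty-S_c^2)^2=\big(\E\tilde\D(g)-S_c^2\big)^2+\E\Cov\big(\tilde\D(g),\tilde\D(g^*)\mid g,g^*\big)+O(r^{-A}).
\end{equation}

\emph{Bias.} For Lipschitz functions $f_1,f_2$ define the bilinear form
\[
\Gamma(f_1,f_2)=\Cov_\gamma(f_1,f_2)-M_n^{-1}\ip{\Pi\E f_1(W^\uparrow)}{\Pi\E f_2(W^\uparrow)}.
\]
The choice of $M_n$ gives $\Gamma(\id,\id)=0$. The sample covariance is unbiased, so $\E\ip{\Pi f_1(W^\uparrow)}{\Pi f_2(W^\uparrow)}=(n-1)\Cov_\gamma(f_1,f_2)$. This differs from the inner product of the expectations by at most $V_n\Lip(f_1)\Lip(f_2)$. Since $n-1-M_n=V_n-1$,
\[
|\Gamma(f_1,f_2)|\le\frac{2V_n}{M_n}\Lip(f_1)\Lip(f_2).
\]
The maps $\tau$ are increasing and the two samples are independent. Thus $\E[\tilde\D(g)\mid g]=\omega(g)^2+2\sigma_\mu\sigma_\nu\Gamma(\tau_g^\mu,\tau_g^\nu)$, and
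\[
\E_g\Gamma(\tau_g^\mu,\tau_g^\nu)=\Gamma(\E_g\tau_g^\mu-\id,\id)+\Gamma(\id,\E_g\tau_g^\nu-\id)+\E_g\Gamma(\tau_g^\mu-\id,\tau_g^\nu-\id).
\]
Each term is $\Ot(1/(nr))$ by Lemma~\ref{lem:model}(b). With Lemma~\ref{lem:model}(c), we obtain $\E\tilde\D(g)=S_c^2+\Ot(1/(nr))$. By \eqref{eq:transfer}, this proves the bias bound of the theorem.

\emph{Variance.} Fix $g$. Put $\lambda=\sigma_\mu s_g^\mu$, $\lambda'=\sigma_\nu s_g^\nu$, $R=\hat W-\mm$, $R'=\hat W'-\mm$ and $\delta=\E[\hat x-\hat y\mid g]$. As $\delta=\E\,\Pi(\sigma_\mu\tau_g^\mu-\sigma_\nu\tau_g^\nu)(W^\uparrow)$, Jensen's inequality gives $|\delta|^2\le n\,\omega(g)^2$.

Let $\eta=\sigma_\mu(\tau_g^\mu-s_g^\mu\id)$, so that $\hat x=\lambda\hat W+\Pi\eta(W^\uparrow)$. All $W_i$ lie in $[-\ell,\ell]$ with probability $1-O(r^{-\infty})$. Up to errors $O(r^{-\infty})$ in $L^4$, we may thus make $\eta$ constant on each side of this interval, so that $\Lip(\eta)=\Ot(r^{-3/4})$. Comparison with an independent copy of $W$ then gives
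\[
\big\|\hat x-\E\hat x-\lambda R\big\|_4\le\Lip(\eta)\|F_0\|_2^{1/2}+O(r^{-\infty})=\Ot(r^{-3/4}).
\]
Also $|\Pi\eta(W)|\le\Lip(\eta)|\Pi W|$ and $\beta=\Ot(1/n)$. Hence $\beta|\hat x|^2=\beta\lambda^2|\hat W|^2+\Ot(r^{-3/4})$ in $L^2$. The same holds for $y$. Substitute these estimates into \eqref{eq:ident}, and use
\[
|\lambda R-\lambda'R'|^2=\lambda\lambda'|R-R'|^2+(\lambda-\lambda')(\lambda|R|^2-\lambda'|R'|^2).
\]
The result is
\begin{equation}\label{eq:decomp}
M_n\tilde\D(g)=|\delta|^2+\lambda\lambda'G_0+2\ip\delta{\lambda R-\lambda'R'}+(\lambda-\lambda')\big(\lambda G_1(W)-\lambda'G_1(W')\big)+\mathcal E,
\end{equation}
where $\|\mathcal E\|_2=\Ot(r^{-3/4})(1+|\delta|)$ for fixed $g$.

We now bound $\mathcal N$ term by term, using Lemma~\ref{lem:gauss}. The constant $|\delta|^2$ contributes nothing. The function $G_0$ has no component of degree below four, so $\mathcal N(G_0)\le C/r$. The next two terms are invariant, so their seminorm is at most $r^{-1/2}$ times their $L^2$ norm. Here $\|\ip\delta R\|_2\le|\delta|$, $\|G_1\|_2=\Ot(1)$ and $|\lambda-\lambda'|\le S_c+\Ot(r^{-1/2})$. Finally, $\mathcal N(\mathcal E)\le r^{-1/4}\|\mathcal E\|_2$. Altogether,
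\[
\mathcal N(\tilde\D(g))=\Ot\Big(\frac1{nr}+\frac{S_c+\omega(g)}{\sqrt{nr}}\Big).
\]
Insert this into \eqref{eq:mse} through Lemma~\ref{lem:decor}, and use $\E\omega\le S_c+O(r^{-A})$. This proves \eqref{eq:main} for $L=\infty$.

\paragraph{Step (v)} We compare a single direction with the Gaussian statistics of Step (i).

\begin{lemma}\label{lem:single}
Under the coupling of Step (iii), with norms taken over all the randomness,
\begin{align*}
\|M_n\D(g)-G_0(\bW)\|_2&\le C\big(nS_c^2+\sqrt n\,S_c+r^{-1/4}\big),\\
\|n\T(g)-F_0(\bW)\|_2&\le C\big(nS^2+\sqrt n\,S+r^{-1/4}\big).
\end{align*}
The same bounds hold for $g^*$ and $\bW^*$.
\end{lemma}

\begin{proof}
Since $\sigma=1$, both $\lambda$ and $\lambda'$ are within $S_c+\Ot(r^{-1/2})$ of $1$. Lemma~\ref{lem:model}(c) gives $\|\delta\|_4\le C\sqrt n(S_c+r^{-A})$. The first bound now follows from \eqref{eq:transfer} and \eqref{eq:decomp}, because $V_n\le C\sqrt n$ and $V_n=\Ot(1)$.

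For the second bound, we compare the other two terms of \eqref{eq:ident} with their Gaussian versions. Let $x,y$ now be the true projected samples. The function $\sigma_\mu\tau_g^\mu-\id$ has mean $O(r^{-\infty})$ and Lipschitz constant at most $S_c+\Ot(r^{-1/2})$, and likewise for $\nu$. Gaussian concentration and Lemma~\ref{lem:model}(a) give
\begin{align*}
\big\|\sqrt n(\bar x-\bar y)-\sqrt n(\bar W-\bar W')\big\|_4&\le C(\sqrt n|\Delta|+S_c)+\Ot(r^{-1/2}),\\
\beta\,\big\||\hat x|^2-|\hat W|^2\big\|_2&\le CV_nS_c+\Ot(r^{-1/2}),
\end{align*}
and similarly for $y$. The claim follows.
\end{proof}

Lemmas~\ref{lem:gauss}(b) and~\ref{lem:single} give $\|\D(g)\|_2\le C(S_c^2+1/n)$ and $\|n\T(g)-2V_n\|_2\le C(nS^2+1)$. By Remark~\ref{rem:dir}, the same bounds hold with $\theta$ in place of $g$. Given the data, the $L$ summands are independent. Hence
\begin{equation}\label{eq:mc}
n\|\D_L-\D_\infty\|_2\le\frac{C(nS_c^2+1)}{\sqrt L},\qquad n\|\T_L-\T_\infty\|_2\le\frac{C(nS^2+1)}{\sqrt L}.
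\end{equation}
The first inequality completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}
\paragraph{Upper bounds.} Suppose that $\|Y-x^2\|_2\le a^2+ax$, with $a>0$ and $x\ge0$. Then $\E|Y_+^{1/2}-x|\le2a$. To see this, bound $|Y_+^{1/2}-x|$ by $|Y-x^2|/x$ if $x\ge a$, and by $|Y-x^2|^{1/2}$ otherwise. Theorem~\ref{thm:main} now gives the first bound.

The error $\mathsf U-|\Delta|^2$ is the sum of $2\ip\Delta{\bar X-\bar Y-\Delta}$ and three degenerate $U$-statistics. Each of the latter has variance at most $C\sigma^4/(n^2r)$. The linear term has variance at most $4|\Delta|^2\|\Omega\|_{\rm op}/n$, and $\|\Omega\|_{\rm op}\le\|\Omega\|_{\rm F}\le C\sigma^2r^{-1/2}$. Adding Theorem~\ref{thm:main} with $\eps=1/4$, we may take $Y=\D_\infty+\mathsf U$, $x=S$ and $a=C\sigma n^{-1/2}r^{-1/4}$.

\paragraph{Lower bounds.} Let $\mu=N(0,I_r/r)$. All its translates and dilates are $r$-spread when $\kappa$ is large enough. For $\nu=N(0,(1-t)^2I_r/r)$ with $0\le t\le1/2$, we have $S=S_c=t$. The Kullback--Leibler divergence between $\nu^{\otimes n}$ and $\mu^{\otimes n}$ is at most $Cnrt^2$. Le Cam's method with $t=c(nr)^{-1/2}$ gives the first lower bound. If $nrt^2\to0$, the total variation distance tends to zero, so every test has trivial power.

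For the second bound we use the classical mixture argument \citep{ingster}. Let $\nu_e=N(te/\sqrt r,I_r/r)$, with $e$ uniform on $\{\pm1\}^r$. Then $S(\mu,\nu_e)=t$. The chi-square divergence of $\E_e\nu_e^{\otimes n}$ from $\mu^{\otimes n}$ is $\cosh(nt^2)^r-1\le e^{rn^2t^4/2}-1$. Take $t=cn^{-1/2}r^{-1/4}$ and apply Le Cam's method again.\qed

\section{Proofs of Theorems~\ref{thm:clt} and~\ref{thm:pivot} and Corollary~\ref{cor:power}}\label{app:clt}
We keep $\sigma=1$ unless stated otherwise, and write $\mathcal X$ for the data. We first identify the noise caused by the directions.

\begin{lemma}\label{lem:noise}
Let $\mu,\nu$ be $r$-spread, with $r,n,L\to\infty$, $L$ finite and $n\le r^B$. If $nS^2\to0$, the conditional law of $n\sqrt L(\T_L-\T_\infty)$ given $\mathcal X$ converges weakly, in probability, to $N(0,4\pi^2/3)$. Its unconditional second moment also converges. If $nS_c^2\to0$, the same holds for $n\sqrt L(\D_L-\D_\infty)$, with variance $4\pi^2/3-8$.
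\end{lemma}

\begin{proof}
Put $\Xi(\theta)=n\T(\theta)-2V_n$. By Remark~\ref{rem:dir} and $d\ge r/\kappa^2$, we have $n\|\T(\theta)-\T(g)\|_2\le CV_nr^{-1/2}\to0$. Lemma~\ref{lem:single} then shows that $\Xi(\theta)-(F_0(\bW)-2V_n)\to0$ in $L^2$. By Lemma~\ref{lem:gauss}(b), $\Xi^2$ is uniformly integrable, $\E\Xi\to0$ and $\E\Xi^2\to4\pi^2/3$.

Let $\Psi$ be bounded and Lipschitz, and put $F=\Psi(F_0-2V_n)$. With a second independent direction $\theta^*$,
\[
\Var\E[\Psi(\Xi)\mid\mathcal X]=\Cov\big(\Psi(\Xi(\theta)),\Psi(\Xi(\theta^*))\big)=\Cov\big(F(\bW),F(\bW^*)\big)+o(1).
\]
The conditional mean of $F(\bW)$ given $(g,g^*)$ is constant, and $\mathcal N(F)\le r^{-1/4}\sup|\Psi|$. So this variance tends to zero by Lemma~\ref{lem:decor}. Apply this to truncations of $x$ and $x^2$. Uniform integrability gives $\E[\Xi\mid\mathcal X]\to0$ in $L^2$ and $\E[\Xi^2\mid\mathcal X]\to4\pi^2/3$ in $L^1$. It also gives $\E[\Xi^2\mathbf 1_{\{|\Xi|>a\sqrt L\}}]\to0$ for each $a>0$. The Lindeberg theorem, applied conditionally on $\mathcal X$, proves the claim. For $\D$, use $M_n\D(\theta)$ and $G_0$ in the same way, and note that $M_n/n\to1$.
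\end{proof}

For data centred at the true mean, the trace of the sample covariance is $\frac1n\sum_i|X_i|^2-\frac1{n(n-1)}\sum_{i\ne j}\ip{X_i}{X_j}$. Definition~\ref{def:spread} therefore gives
\begin{equation}\label{eq:trace}
\|\tr\widehat\Omega-\tr\Omega\|_2\le C(nr)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The assumptions give $\|\Omega\|_{\rm F}\asymp r^{-1/2}$, $\|\Omega\|_{\rm op}=o(\|\Omega\|_{\rm F})$ and $\varsigma\asymp r^{-1/2}+L^{-1/2}\to0$. Call a term \emph{negligible} if its $L^2$ norm is $o(\varsigma+nS^2)$.

\emph{Reduction to the means.} Averaging \eqref{eq:ident} over directions gives the exact identity
\[
n\T_\infty=n|\bar X-\bar Y|^2+M_n\D_\infty+(V_n-1)\tr\widehat\Omega .
\]
By Theorem~\ref{thm:main} and \eqref{eq:trace}, the sum of the last two terms differs from $nS_c^2+(V_n-1)\tr\Omega$ by at most
\[
Cr^\eps\big(r^{-1}+r^{-1/4}(nS^2r^{-1/2})^{1/2}+(nr)^{-1/2}\big)+V_nS^2
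\]
in $L^2$. This is negligible for small $\eps$, because $n\ge r^{1/B}$.

\emph{The means.} The vectors $Z_i=X_i-Y_i-\Delta$ are independent and centred, with covariance $\Omega$. We have
\[
n|\bar X-\bar Y|^2=n|\Delta|^2+2\sum_i\ip\Delta{Z_i}+\frac1n\sum_i|Z_i|^2+N_1,\qquad N_1=\frac1n\sum_{i\ne j}\ip{Z_i}{Z_j}.
\]
The linear term has variance at most $4nS^2\|\Omega\|_{\rm op}=o(nS^2\varsigma)$. The next term has mean $\tr\Omega$ and variance $O(1/(nr))$. With $N_2=n(\T_L-\T_\infty)$, we conclude that, up to negligible terms,
\begin{equation}\label{eq:rep}
n|\bar X-\bar Y|^2=n|\Delta|^2+\tr\Omega+N_1,\qquad n\T_L=nS^2+V_n\tr\Omega+N_1+N_2 .
\end{equation}

We use Theorem~1 of \citet{hall}. Let $H$ be a symmetric degenerate kernel, which may depend on $n$, and put $G(x,y)=\E H(Z_1,x)H(Z_1,y)$. The theorem states that $\sum_{i<j}H(Z_i,Z_j)$ is asymptotically normal, with variance $\frac12n^2\E H^2$, if $\E G(Z_1,Z_2)^2+n^{-1}\E H^4=o((\E H^2)^2)$. For $H(x,y)=\ip xy$ we have $\E H^2=\tr\Omega^2$ and $\E G^2=\tr\Omega^4=o((\tr\Omega^2)^2)$. Moreover $\E H^4\le Cr^{-2}$. For the mixed terms this uses $(\E\ip XY^4)^2\le\E\ip X{X'}^4\,\E\ip Y{Y'}^4$ for the centred samples, which is Cauchy--Schwarz for fourth moment tensors. So $N_1/(2\tr\Omega^2)^{1/2}\to N(0,1)$, and its variance tends to $1$.

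\emph{Conclusion.} If $nS^2=O(\varsigma)$, then $nS^2\to0$, and $\tr\Omega\to2$ because $|\sigma_\mu-\sigma_\nu|\le S$. For $L=\infty$ we have $N_2=0$. For finite $L$, Lemma~\ref{lem:noise} shows that $\sqrt L\,N_2$ is asymptotically $N(0,4\pi^2/3)$ and independent of $N_1$, which is a function of $\mathcal X$. The variables $N_1$ and $N_2$ are also centred and uncorrelated. Now \eqref{eq:rep} gives the first claim. If $nS^2/\varsigma\to\infty$, then $\|N_1\|_2+\|N_2\|_2=o(nS^2)$ by \eqref{eq:mc}, which gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Rescale so that $\sigma_\mu=1$.

(a) Write $n\T_L=2V_n(1+Y)$ and $a=\varsigma_0/(2V_n)\to0$. By Theorem~\ref{thm:clt}, $Y/a\to N(0,1)$ and $(Y/a)^2$ is uniformly integrable. Since $|\sqrt{1+Y}-1|\le|Y|$, the variable $(\sqrt{1+Y}-1)/a$ converges to $N(0,1/4)$ with its first two moments. The coefficient of variation is thus $(1+o(1))a/2$, as stated.

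(b) By Theorem~\ref{thm:clt}, the threshold for $n\T_L$ is $2V_n+\varsigma_0(z_\alpha+o(1))$. The condition on $n$ gives $n\varsigma_0/V_n^2\to\infty$. Passing to subsequences, we may assume that $nS^2/\varsigma_0$ is bounded or tends to infinity.

In the bounded case, $S=o(\varsigma_0/V_n)$. The standard deviations of two laws on the line differ by at most their $W_2$ distance. Cauchy--Schwarz and the equivalence of moments therefore give
\[
\|\Sigma_\mu-\Sigma_\nu\|_{\rm F}\le C\,\E|g^\top(\Sigma_\mu-\Sigma_\nu)g|\le CS=o(\varsigma_0).
\]
Also $V_n|\tr\Omega-2|\le CV_nS=o(\varsigma_0)$. Hence $\varsigma/\varsigma_0\to1$, and the first part of Theorem~\ref{thm:clt} gives the formula.

In the unbounded case, $nS/V_n\to\infty$. Hence $V_n|\tr\Omega-2|\le V_nS(2+S)=o(nS^2)$. Also $\varsigma\le C(1+S)^2\varsigma_0=o(nS^2)$. The second part of Theorem~\ref{thm:clt} shows that the probability of detection tends to one.

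(c) Since $L/r\to\infty$, \eqref{eq:rep} shows that the threshold for $n|\bar X-\bar Y|^2$ is $2+\varsigma_0(z_\alpha+o(1))$. In the bounded case, $\|N_2\|_2=o(\varsigma_0)$ by \eqref{eq:mc}. By \eqref{eq:rep}, each test then rejects when $(n|\Delta|^2+N_1)/\varsigma_0$ exceeds $z_\alpha+o_{\Pp}(1)$. The limit law of $N_1/\varsigma_0$ is continuous, so the two decisions agree with probability tending to one. In the unbounded case $|\Delta|^2/S^2\to1$, and both tests reject with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
By \eqref{eq:trace}, $\tr\widehat\Omega/\tr\Omega\to1$ in probability. Since $r^{-1}\le r^{-1/(2B)}L^{-1/2}$, Theorem~\ref{thm:main} with small $\eps$ gives
\[
n\|\D_\infty-S_c^2\|_2\le Cr^\eps\big(r^{-1}+(nS_c^2/r)^{1/2}\big)=o(L^{-1/2}+nS_c^2).
\]
We again pass to subsequences. If $n\sqrt L\,S_c^2$ is bounded, then $nS_c^2\to0$ and $\tr\Omega\to2$. Lemma~\ref{lem:noise} gives $n\sqrt L(\D_L-S_c^2)\to N(0,4c_0^2)$, which proves the formula. If $n\sqrt L\,S_c^2\to\infty$, then \eqref{eq:mc} gives $\D_L/S_c^2\to1$ in probability. Both sides of the formula then tend to one.
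\end{proof}

\end{document}
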